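# Exact Global Stability Boundary for Underdamped Buck Converters With RC Output Networks of Any Order Under Constant On-Time Control Without an External Ramp

Claude

*Autonomous unpublished manuscript*

SUMMARY

The exact switched model of a synchronous buck converter under valley-voltage constant on-time control is analyzed for large signals. The output network is an RC one-port of any order. A minimum off-time and limited inductor-current feedback are allowed, and no external ramp is used. The LC resonance is assumed to have a quality factor of at least one and to lie below the switching frequency by explicit factors. Under these assumptions, three statements are proved equivalent: the converter is locally stable throughout its operating range; it is globally stable throughout that range; and one scalar period-doubling inequality holds at the maximum duty cycle. A sufficient condition for global stability at a single reference is also derived. An example shows that local stability at a single reference does not exclude a stable pulse burst.

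**KEY WORDS:** DC-DC power conversion, constant on-time control, global stability, period-doubling bifurcation, Kalman conjecture

# 1 Introduction

Converters under constant on-time control (COTC) are usually designed with local stability conditions. The best known requires the time constant of the output capacitor to exceed half the on-time [2, 3]. Fang [1] derived the exact boundary of the period-doubling bifurcation (PDB) in any dimension and called its graph the S plot. Pulse bursting and further operating boundaries are analyzed in [4, 5], and a small-signal model with an arbitrary ripple injection network is given in [6].

A designer needs more than local stability. After a load step the modulator saturates, the period varies widely, and the output filter rings. The linearization does not say whether the converter returns to its periodic solution. The question is harder when capacitors of different types are connected in parallel, because the return map is then no longer one-dimensional.

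Cui and Avestruz [7] obtained a sufficient small-gain condition for a current-mode converter with one capacitor, using a small-ripple model with a bounded off-time. Sufficient conditions for pulse-modulated systems are developed in [8], and numerical certificates for global stability of relay oscillations in [9]. An exact local condition for a third-order pulse-modulated system is given in [10]. No necessary and sufficient global condition appears to have been published for the exact COTC model.

Such a condition is derived here for RC output networks of any order, under assumptions (A1)–(A3) and over the operating range (4) of Section 2. The converter is globally stable at every reference in that range if and only if the S plot is nonpositive at *one* point, the maximum duty cycle. This inequality then excludes all coexisting subharmonic, bursting, quasi-periodic and chaotic solutions. The result is an analog of the Kalman conjecture [11], that stability of all linearizations implies global stability. For general discrete-time feedback systems that conjecture already fails in dimension two [12].

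The Lyapunov function has the Lur'e–Popov form [13], a quadratic term plus a term accounting for saturation. Its quadratic part is built from an indefinite form of the kind attached to reciprocal systems [14]. Since the circuit has only one inductor, this form has only one positive direction. The reverse Cauchy–Schwarz inequality for such forms [15] reduces the required matrix inequalities to scalar ones, with constants independent of the order.

Section 2 describes the converter, and Section 3 states the results. The power stage is analyzed in Section 4, and the Lyapunov function is constructed in Section 5. The proofs are completed in Section 6. Sections 7 and 8 contain examples and conclusions.

# 2 Operation of the Converter

An inductor $L$ connects the switch node, at voltage $v_d$, to an RC one-port with impedance

$$Z(s)=R_0+\sum_{k=1}^{N-1}\frac{r_k}{s+p_k},\qquad R_0\ge 0,\quad r_k>0,\quad 0\le p_1<\dots<p_{N-1}. \tag{1}$$

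Here $N\ge2$ is arbitrary. Any parallel connection of capacitors with series resistances, with or without a load resistor, has this form. The inductor current may reverse, so conduction is continuous. A constant current sink only shifts $i_L$ by a constant and is omitted.

The feedback signal is $y=v_o+R_ii_L$ with $R_i\ge0$. The $v_d$-to-$y$ transfer function is

$$G(s)=\frac{Z(s)+R_i}{sL+Z(s)}=C(sI-A)^{-1}B, \tag{2}$$

where $\dot x=Ax+Bv_d$, $y=Cx$ is a minimal realization.

The $n$-th cycle starts at $t_n$. One has $v_d=v_s>0$ for a fixed time $d$, and $v_d=0$ afterward. Let $\tau\ge d$ be the on-time plus the minimum off-time, so that $D_m=d/\tau$ is the maximum duty cycle. For a reference $v_c$, the length of the cycle is

$$T_n=t_{n+1}-t_n=\min\{t\ge\tau:\ y(t_n+t)\le v_c\}. \tag{3}$$

A cycle with $T_n=\tau$ is called saturated. No upper bound is imposed on $T_n$.

The following are assumed throughout.

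* **(A1)** $G$ has poles $-\alpha\pm j\beta$ with $\beta>0$ and $0<2\alpha\le\omega_0:=\sqrt{\alpha^2+\beta^2}$. That is, the quality factor is at least one.
* **(A2)** $\omega_0\tau\le D_m/5$.
* **(A3)** $G'(0)\le0$.

For a load resistance $R$ and a total capacitance $C_o$, (A3) reads $R_iC_o\le(1+R_i/R)L/R$. It always holds if $R_i=0$.

The *operating range* consists of the steady-state periods $T$ with

$$\tau<T\le T_M:=\frac{D_m}{2\omega_0}. \tag{4}$$

For such $T$,

$$\omega_0d\le\omega_0\tau\le\tfrac15,\qquad \omega_0T\le\tfrac12,\qquad \omega_0\tau^2\le\tfrac d5,\qquad \omega_0T\tau\le\tfrac d2. \tag{5}$$

# 3 Exact Sampled-Data Dynamics

## 3.1 Large-Signal and Steady-State Analysis

With $x_n=x(t_n)$,

$$x_{n+1}=e^{AT_n}(x_n+b),\qquad b=\int_0^de^{-A\sigma}d\sigma\,Bv_s. \tag{6}$$

The periodic waveform with one pulse in each period $T$ starts from

$$X(T)=(e^{-AT}-I)^{-1}b. \tag{7}$$

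"The converter at $T$" means the converter with $v_c=CX(T)$. By continuity, (4) covers every reference in $[CX(T_M),CX(\tau))$.

The converter at $T$ is *locally stable* if this waveform obeys (3) with $T_n=T$, and $X(T)$ is a Lyapunov stable fixed point of the cycle map (3), (6). It is *globally stable* if, in addition, $x_n\to X(T)$ and $T_n\to T$ for every $x_0\in\mathbf R^N$.

## 3.2 Small-Signal Analysis

If the waveform obeys (3) and $CAX(T)<0$, the cycle map is smooth near $X(T)$, with Jacobian [1, Eq. (9)]

$$\Phi=\Big(I-\frac{AX(T)C}{CAX(T)}\Big)e^{AT}.$$

The S plot for PDB [1, Eq. (22)], written as a function of the period, is

$$S(T)=C(I+e^{AT})^{-1}AX(T)=C(I-e^{2AT})^{-1}(e^{AT}-e^{A(T-d)})Bv_s. \tag{8}$$

The determinant formula for a rank-one perturbation gives

$$\det[I+\Phi]=\det[I+e^{AT}]\,\frac{S(T)}{CAX(T)}. \tag{9}$$

## 3.3 Global Boundary Conditions

Define the *large-signal S plot* by

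$$\hat S(T)=\frac T\tau\,C(I-e^{A\tau})(I+e^{A\tau})^{-1}\,\frac{X(T)-X(\tau)}{T-\tau}. \tag{10}$$

It tends to $S(\tau)$ as $T\to\tau$.

**Theorem 1** *Assume (A1)–(A3) and let $\tau<T\le T_M$. If $\hat S(T)<0$, the converter at $T$ is globally stable. Every trajectory has only finitely many saturated cycles, and $x_n$ and $T_n$ converge exponentially. All eigenvalues of $\Phi$ are inside the unit circle.*

**Theorem 2** *Under (A1)–(A3), the following are equivalent.*

*(i) $S(\tau)\le0$.*

*(ii) The converter is locally stable at every $T\in(\tau,T_M]$.*

*(iii) The converter is globally stable at every $T\in(\tau,T_M]$.*

Condition (i) depends on neither $v_s$ nor $v_c$. Without a minimum off-time it has a simple harmonic form.

**Corollary 1** *Assume (A1)–(A3) and $\tau=d$. The converter is globally stable throughout (4) if and only if*

$$\frac{R_0+R_i}{L}+\frac4d\sum_{k=1,3,5,\dots}\mathbf{Re}\,G\Big(\frac{jk\pi}{d}\Big)\ge0. \tag{11}$$

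*Proof:* By (8), $-2S(d)/v_s=2C(I+e^{Ad})^{-1}B=CB-C\tanh(Ad/2)B$. The partial fraction expansion of $\tanh$ turns this into the left side of (11). □

For a rough design estimate, replacing $G$ by $(Z+R_i)/(sL)$ turns (11) into

$$R_0+R_i\ge\sum_k\frac{r_k}{p_k}\tanh\frac{p_kd}{2}.$$

For one unloaded capacitor with series resistance $R_c$, this is the familiar rule $(R_c+R_i)C_o\ge d/2$. No such approximation is used in the proofs.

# 4 Modal Analysis of the Power Stage

## 4.1 Modal Coordinates

**Lemma 1** *Besides the complex pair, $G$ has exactly $N-2$ poles $-q_i$. They are real, negative and simple, and their residues are negative.*

*Proof:* The function $sL+Z(s)$ has $N$ zeros. It runs from $+\infty$ to $-\infty$ on each of the $N-2$ intervals $(-p_{i+1},-p_i)$. Two zeros are nonreal, so each interval contains exactly one zero $-q_i$, at which the derivative is negative. The residue of $G$ there is $(q_iL+R_i)/(L+Z'(-q_i))<0$. □

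Let $s_0=\alpha+j\beta$. Every state can be written as $F(-A)B$ for a unique list of values

$$(F(s_0),F(q_1),\dots,F(q_{N-2}))\in\mathbf C\times\mathbf R^{N-2},$$

where $F(\bar s_0)=\overline{F(s_0)}$. From now on, states are identified with such functions of $s$, and they are multiplied and divided pointwise. Thus $e^{At}$ acts as multiplication by $e^{-st}$, and

$$b=v_s\frac{e^{sd}-1}{s},\qquad X(t)=\frac{b}{e^{st}-1}.$$

By Lemma 1, the output of the state $F$ is

$$\langle F\rangle:=CF(-A)B=\mathbf{Re}[\gamma_0F(s_0)]-\sum_i\gamma_iF(q_i),\qquad \gamma_0\ne0,\quad\gamma_i>0. \tag{12}$$

Hence *lowering the values $F(q_i)$ can only raise $\langle F\rangle$*. This fact is used repeatedly. Also, by (2) and (A3),

$$\langle1\rangle=\frac{R_0+R_i}{L}\ge0,\qquad\langle s^{-1}\rangle=G(0)>0,\qquad\langle s^{-2}\rangle=-G'(0)\ge0. \tag{13}$$

## 4.2 Chords of the Steady-State Curve

Define

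$$h_t=\tanh\frac{st}2,\qquad f_t=\frac{\sinh(st/2)}{st/2},\qquad \ell_t=\frac{\partial\log f_t}{\partial t}=\sum_{k\ge1}\frac{2s^2t}{(2\pi k)^2+s^2t^2}.$$

Then $f_0=1$, $\ell_t$ is odd in $t$, and $h_t=(st/2)f_t^2/f_{2t}$. For real $q>0$, the function $\ell_t(q)=(q/2)\coth(qt/2)-1/t$ increases with $t$. The series gives

$$\Big|\ell_t(s_0)-\frac{s_0^2t}{12}\Big|\le0.017\,\frac{\omega_0^2|t|}{12}\qquad\text{if }\omega_0|t|\le0.8. \tag{14}$$

Direct subtraction gives

$$X(t)-X(T)=\Big(\frac1t-\frac1T\Big)\frac bs\,\frac{f_{t-T}}{f_tf_T}. \tag{15}$$

The chord to the saturated steady state is

$$w:=X(\tau)-X(T)=\Big(\frac1\tau-\frac1T\Big)\frac{bW}{s},\qquad W:=\frac{f_{T-\tau}}{f_Tf_\tau}. \tag{16}$$

Up to a real factor, the quotient of (15) by (16) is

$$\rho_{t,T}:=\frac{f_{t-T}\,f_\tau}{f_t\,f_{\tau-T}}.$$

**Lemma 2** *Let $\tau\le T\le T_M$ and $\tau\le t\le\tau+\pi/\beta$. Then $0<\rho_{t,T}(q)\le1$ for $q>0$, and $|\rho_{t,T}(s_0)|\ge1$. The angle $\epsilon:=-\arg\rho_{t,T}(s_0)$ is positive if $t>\tau$, and*

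$$0\le\epsilon\le0.275\,\alpha\beta Tt\le0.46\,\alpha/\omega_0\le0.23. \tag{17}$$

*Proof:* One has

$$-\log\rho_{t,T}=\int_{\tau-T}^{\tau}(\ell_{\sigma+t-\tau}-\ell_\sigma)\,d\sigma=\int_\tau^t(\ell_\sigma-\ell_{\sigma-T})\,d\sigma. \tag{18}$$

The claim for real $q$ follows from the monotonicity of $\ell_\sigma(q)$.

Write $-s_0^2=\omega_0^2e^{-j\chi}$, so that $0<\chi\le\pi/3$ by (A1). With $\xi=\omega_0\sigma/(2\pi k)$, the $k$-th term of $\ell_\sigma(s_0)$ is

$$\frac{\omega_0}{\pi k}\cdot\frac{-\xi(\cos\chi-\xi^2)+j\xi\sin\chi}{1-2\xi^2\cos\chi+\xi^4}=:\frac{\omega_0}{\pi k}\big(-\kappa_1(\xi)+j\kappa_2(\xi)\big). \tag{19}$$

All arguments occurring in (18) have $|\xi|<0.61$. In this range the denominator lies in $(0,1]$ and decreases with $|\xi|$. Hence $\kappa_2$ is strictly increasing, which gives the sign of $\epsilon$.

The function $\kappa_1$ is increasing on $[-0.4,0.4]$. On $[0.4,0.61]$ it is at least $\xi(1/2-\xi^2)>0.07$. For $\sigma\in[\tau-T,\tau]$ one has $-0.08\le\xi\le0.032$, and so $\kappa_1(\xi)<0.04$. Therefore the first integrand in (18) has a nonpositive real part, and $|\rho_{t,T}(s_0)|\ge1$.

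The denominator in (19) is at least $(1-(\beta\sigma/2\pi k)^2)^2$, and $\beta|\sigma|\le\pi+0.2$. Thus $\mathbf{Im}\,\ell_\sigma(s_0)$ has the sign of $\sigma$, and its magnitude is at most

$$\frac{\alpha\beta|\sigma|}{\pi^2}\Big(\frac1{0.717^2}+\frac{\pi^2/6-1}{0.929^2}\Big)\le0.275\,\alpha\beta|\sigma|.$$

If $t\ge T$, the imaginary part of the first integrand in (18) is at most $0.275\alpha\beta t$. If $t\le T$, that of the second is at most $0.275\alpha\beta T$. In both cases $\epsilon\le0.275\alpha\beta Tt$. The remaining bounds follow from (5) and (A1). □

Since $Wf_\tau^2=\rho_{T,\tau}$, Lemma 2 applies to this function as well. In particular, $W(q)\le f_\tau(q)^{-2}\le1$.

## 4.3 Sign Conditions

**Lemma 3** *For $T$ in (4), one has $\langle X(T)\rangle>0$, $\langle w\rangle>0$, and $\langle w/h_t\rangle>0$ for $\tau\le t\le2\tau$.*

*Proof:* The following test is established first. Let $c\ge0$ and $\kappa>0$, and let $(\lambda,\delta)$ be $(0,0.3)$ or $(0.4,0.2)$. If

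$$\Psi(q)\le c+\kappa\Big(q+\frac{\lambda q^2}{\omega_0}\Big)\ \text{ for } q>0,\qquad|\Psi(s_0)-c-\kappa s_0|\le\delta\kappa\omega_0, \tag{20}$$

then $\langle\Psi/s^2\rangle>0$.

By (13) and scaling, one may take $c=0$ and $\kappa=\omega_0=1$. Write $\Psi(s_0)-s_0=\delta_0+\delta_1s_0$ with $\delta_0,\delta_1$ real. Then $|\delta_1|\le2\delta/\sqrt3$ and $|\delta_0+\delta_1|\le\sqrt2\,\delta$. The polynomial

$$\Pi(s)=1+\delta_0+\delta_1+(1+\delta_1)\big((1-2\alpha)s+s^2\big)$$

has nonnegative coefficients, and $\Pi(s_0)=\Psi(s_0)$ because $s_0^2=2\alpha s_0-1$. For $q>0$,

$$\Pi(q)-\Psi(q)\ge(1-\sqrt2\,\delta)-q+(1-2\delta/\sqrt3-\lambda)q^2>0,$$

since the discriminant is negative for both choices of $(\lambda,\delta)$. By (12) and (13),

$$\langle\Psi/s^2\rangle\ge\langle\Pi/s^2\rangle\ge0.$$

The first inequality is strict if $N>2$. The second is strict if $N=2$, because then $\langle1\rangle+\langle s^{-2}\rangle=2\alpha\langle s^{-1}\rangle>0$. This proves the test.

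The state $X(T)$ is a positive multiple of $\Psi/s^2$ with $\Psi=se^{-s(T-d)/2}f_d/f_T$. Clearly $\Psi(q)\le q$. By (5) and (14), $|\log(\Psi(s_0)/s_0)|\le0.261$. Since $e^{0.261}<1.3$, (20) holds with $c=0$, $\kappa=1$ and $(\lambda,\delta)=(0,0.3)$.

For $0\le t\le2\tau$, put

$$\Psi_t=e^{sd/2}f_d\,W\,f_{2t}/f_t^2.$$

Then $w$ is a positive multiple of $\Psi_0/s$, and $w/h_t$ is a positive multiple of $\Psi_t/s^2$.

Let $z=q\tau$. By convexity, $(e^{qd}-1)/(qd)\le1-D_m+D_m(e^z-1)/z$. Together with $W\le f_\tau^{-2}\le1$, this gives

$$\Psi_0(q)\le1-D_m+\frac{D_mz}{1-e^{-z}}\le1+qd.$$

Next, $f_{2t}(q)/f_t(q)^2\le z\coth z\le1+z^2$, and

$$\frac{z^2\coth z}{1-e^{-z}}=\frac{z^2}{4\sinh^2(z/2)}+\frac{z^2}{1-e^{-2z}}\le1+\frac z2+z^2.$$

Therefore $\Psi_t(q)\le1+qd/2+q^2\tau^2$.

At $s_0$, (14) and (5) give

$$\Big|\log\Psi_t(s_0)-\frac{s_0d}2\Big|\le\frac{\omega_0^2}{24}\Big(|d^2+2t^2-2T\tau|+0.017(d^2+6t^2+2T\tau)\Big)\le\frac{1.4+0.102}{24}\,\omega_0d.$$

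Thus $|\log\Psi_t(s_0)|\le0.563\,\omega_0d\le0.113$. Since $|e^\xi-1-\xi|\le0.52|\xi|^2$ for $|\xi|\le0.113$, it follows that

$$|\Psi_t(s_0)-1-s_0d/2|\le0.1\,\omega_0d.$$

Hence (20) holds with $(\lambda,\delta)=(0.4,0.2)$ for $\Psi=\Psi_t$, taking $c=1$ and $\kappa=d/2$. It also holds for $\Psi=s\Psi_0$, taking $c=0$ and $\kappa=1$. □

**Lemma 4** *If $S(\tau)\le0$, then $\hat S(T)<0$ throughout (4).*

*Proof:* Let $F=sb/(2\sinh s\tau)$, a positive multiple of $e^{sd/2}f_d/f_{2\tau}$. By (8), (10) and (16),

$$S(\tau)=-\langle F\rangle,\qquad\hat S(T)=-\frac{T\langle wh_\tau\rangle}{\tau(T-\tau)}=-\langle F\rho_{T,\tau}\rangle. \tag{21}$$

By (12) and (13), $\gamma_0$ and $\gamma_0/s_0^2$ have nonnegative real parts. Since $2\pi/3\le\arg s_0^2<\pi$, this gives $\pi/6\le\arg\gamma_0\le\pi/2$. By (14), $|\arg F(s_0)|\le0.11$. The hypothesis gives $\mathbf{Re}[\gamma_0F(s_0)]\ge0$, so

$$0.41\le\arg(\gamma_0F(s_0))\le\pi/2.$$

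By Lemma 2, multiplication by $\rho_{T,\tau}$ lowers this argument by an angle in $(0,0.23]$ and does not lower the modulus. The real part therefore increases strictly. The positive values $F(q_i)$ do not increase. Hence $\langle F\rho_{T,\tau}\rangle>\langle F\rangle\ge0$. □

# 5 Construction of the Lyapunov Function

In this section $T$ is fixed in (4), with $\hat S(T)<0$.

## 5.1 A Quadratic Form With One Positive Direction

Define

$$E[F]:=\frac{\langle wF\rangle}{\langle w\rangle}=\mathbf{Re}[\zeta F(s_0)]-\sum_i\nu_iF(q_i),\qquad\nu:=\sum_i\nu_i. \tag{22}$$

By Lemma 3, $\nu_i>0$. From here on, a bar denotes this functional: $\bar F=E[F]$. By (21) and Lemma 3,

$$E[1]=1,\qquad E[h_\tau]>0,\qquad E[1/h_t]>0\quad(\tau\le t\le2\tau). \tag{23}$$

**Lemma 5** *Suppose $F(s_0)\ne0$ and $F(q_i)>0$ for all $i$. Then $E[F]>0$ if and only if $E[z^2/F]<0$ for every $z\ne0$ with $\bar z=0$.*

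*Proof:* By (22), the quadratic form $E[z^2/F]$ has one positive and $N-1$ negative squares. Its value at $z=F$ is $E[F]$, and the orthogonal complement of $F$ for this form is $\{\bar z=0\}$. For this signature, a vector has a positive value exactly when its orthogonal complement is negative definite. □

Taking $F=1$ shows that

$$\|u\|^2:=2\bar u^2-E[u^2]=\bar u^2-E[(u-\bar u)^2] \tag{24}$$

is positive definite.

Suppose that $u'-m=e^{-st}(u-m)$. Put

$$c=\bar u+\bar u'-\bar m,\qquad z=u+u'-m-c,$$

so that $\bar z=0$. Since $u'-u=h_t(2m-u-u')$,

$$h_t\big(z^2-(m-c)^2\big)=-(u'-u)(u+u'-2c).$$

Applying $E$ gives the basic identity

$$\|u'\|^2-\|u\|^2=E[h_tz^2]-E[h_t(m-c)^2]+2\bar m(\bar u'-\bar u). \tag{25}$$

## 5.2 Bounds Independent of the Order

One has

$$h_t(s_0)=\frac{\sinh\alpha t+j\sin\beta t}{\cosh\alpha t+\cos\beta t},\qquad|h_t(s_0)|^2=\frac{\cosh\alpha t-\cos\beta t}{\cosh\alpha t+\cos\beta t}. \tag{26}$$

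For $0<\beta t\le\pi/2$, the ratio $\sin\beta t/\sinh\alpha t$ decreases with $t$, and so it is at least $1/\sinh(\pi/(2\sqrt3))$. Hence

$$\arg h_t(s_0)>0.76\qquad\text{if }0<\beta t\le\pi/2. \tag{27}$$

Let $\phi=\pi/2-\arg h_\tau(s_0)$. By (5) and (26), $\alpha/\beta\le\tan\phi\le1.01\,\alpha/\beta$. Therefore

$$\alpha/\omega_0\le\phi\le0.528,\qquad\sin\phi\le0.504. \tag{28}$$

By (23) and the Cauchy–Schwarz inequality,

$$\mathbf{Re}[\zeta h_\tau(s_0)]\;\mathbf{Re}[\zeta/h_\tau(s_0)]>\sum_i\nu_ih_\tau(q_i)\sum_i\frac{\nu_i}{h_\tau(q_i)}\ge\nu^2.$$

That is,

$$\nu^2+(\mathbf{Im}\,\zeta)^2\cos^2\phi<(\mathbf{Re}\,\zeta)^2\sin^2\phi. \tag{29}$$

This bounds the total weight of the real modes, however many there are. Since $\mathbf{Re}\,\zeta=1+\nu$, it gives $\nu\le\sin\phi/(1-\sin\phi)$ and $|\zeta|^2\cos^2\phi\le1+2\nu$. Consequently,

$$|\arg\zeta|<\phi,\qquad|\zeta|\le\frac1{1-\sin\phi}\le2.02. \tag{30}$$

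**Lemma 6** *For every $t\ge\tau$, one has $E[h_t]>0$, and $E[h_tz^2]<0$ for all $z\ne0$ with $\bar z=0$.*

*Proof:* Take $m=0$ in (25). Its right side becomes $E[h_tz^2]-c^2E[h_t]$, where $z+c=(1+e^{-st})u$ is arbitrary. The lemma therefore says exactly that multiplication by $e^{-st}$ is a strict contraction for (24). Every $t\ge\tau$ is a sum of numbers in $[\tau,2\tau]$, so only that interval needs to be considered.

There, the second assertion follows from (23) and Lemma 5 with $F=1/h_t$. For the first, note that

$$\frac{\partial}{\partial t}\log\frac{h_t}t=2\ell_t-2\ell_{2t}.$$

By the monotonicity of $\ell_t(q)$ and of $\kappa_1,\kappa_2$ in (19), $h_t(q_i)/t$ and $\arg h_t(s_0)$ decrease with $t$, while $|h_t(s_0)|/t$ increases. By (27), (28) and (30),

$$0<\arg(\zeta h_t(s_0))\le\arg(\zeta h_\tau(s_0))<\pi/2.$$

Thus (22) gives $E[h_t]/t\ge E[h_\tau]/\tau>0$. □

**Lemma 7** *Let $\tau\le t\le\tau+\pi/\beta$, $a=\rho_{t,T}/|\rho_{t,T}(s_0)|$, and $H_k=E[h_ta^k]$. Then $\bar a,H_0,H_1,H_2$ are positive, and*

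$$H_1-\bar a<\min\{H_0,\ H_2+2\bar a^2\}. \tag{31}$$

*Proof:* By Lemma 2, $0<a(q_i)\le1$ and $a(s_0)=e^{-j\epsilon}$. Hence, whenever all $F(q_i)\ge0$,

$$E[Fa^k]\ge E[F]+\mathbf{Re}[\zeta F(s_0)(e^{-jk\epsilon}-1)]. \tag{32}$$

Lemma 6 gives $H_0>0$. Let $\vartheta=\arg h_t(s_0)$ and $k\in\{1,2\}$.

Suppose first that $\vartheta\ge\phi+\epsilon$. Then $\Theta:=\arg(\zeta h_t(s_0))$ lies in $(\epsilon,\pi)$, so $\cos(\Theta-k\epsilon)\ge\cos\Theta$. By (32), $H_k\ge H_0>0$.

Suppose next that $\vartheta<\phi+\epsilon$. Since $\phi+\epsilon<0.76$, (27) forces $\beta t>\pi/2$, and (26) gives $|h_t(s_0)|\ge1$. Moreover,

$$\pi/2+\vartheta\ge2.7\phi.$$

For $\beta t\le\pi$ this holds because $\vartheta\ge0$. For $\beta t>\pi$ one has $t>15\tau$ and $|\sin\beta t|\le\sin\beta\tau$. Then (26) gives $\pi/2+\vartheta\ge\arctan(15\phi)$, which is at least $2.7\phi$ on $[0,0.528]$ by concavity.

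By (17) and (28), $2\epsilon\le\phi$. The angle $\psi=\vartheta-k\epsilon$ therefore satisfies $|\psi|\le\pi/2-1.7\phi$. It follows that $|\sin\psi|\le\cos\phi$ and $\cos\psi\ge\sin(1.7\phi)>\sqrt2\sin\phi$. By (29),

$$\mathbf{Re}[\zeta e^{j\psi}]>\sqrt2\,\mathbf{Re}\,\zeta\,\sin\phi-|\mathbf{Im}\,\zeta|\cos\phi\ge\nu.$$

Since $h_t(q_i)a(q_i)^k\le1\le|h_t(s_0)|$, (22) gives $H_k>0$.

For the remaining claims, apply (32) three times. With $F=1$ and $k=1$,

$$\bar a\ge1-|\zeta|\,\epsilon\sin(\phi+\epsilon/2)\ge0.72.$$

By (5) and (17), $\epsilon\le0.1375\,\alpha t$. Also $|1-h_t(s_0)|=2/|e^{s_0t}+1|\le2/(\alpha t)$. With $F=1-h_t$ and $k=1$, one obtains $\bar a-H_1\ge1-H_0-0.56$. That is,

$$H_1-\bar a\le H_0-0.44.$$

Finally, $\alpha t\le\pi/\sqrt3+0.1$, so $|h_t(s_0)|\le\coth(\alpha t/2)\le2.6/(\alpha t)$. With $F=h_t$ and $k=2$, one obtains $H_2\ge H_0-1.45$. Hence

$$H_2+2\bar a^2\ge H_0-0.42.$$

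The last two displayed inequalities give (31). □

# 6 Sampled-Data Analysis of Global Stability

## 6.1 Proof of Theorem 1

**Bounding the length of a cycle.**
By Lemma 3, $v_c>0$. The free response tends to zero, so every cycle ends. By (6), $x_n(q_i)\ge-e^{-nq_i\tau}|x_0(q_i)|$. Hence there is $n_0\ge1$ such that $(x_n+b)(q_i)>0$ for all $i$ and all $n\ge n_0$. During the off stage of such a cycle, (12) gives

$$y(t_n+t)\le\mathbf{Re}[\gamma_0\,(x_n+b)(s_0)\,e^{-s_0t}].$$

The right side vanishes somewhere in $[\tau,\tau+\pi/\beta]$. Thus $T_n\le\tau+\pi/\beta$ for $n\ge n_0$, and Lemma 7 applies to these cycles.

**Changing coordinates.**
Write $x_n=X(T)+wu_n$. Then $y(t_n)-v_c=\langle w\rangle\bar u_n$. By (3), $\bar u_n\le0$ for $n\ge1$, and $\bar u_{n+1}=0$ whenever $T_n>\tau$.

Fix $n\ge n_0$, and put $t=T_n$, $u=u_n$ and $u'=u_{n+1}$. By (6), (15) and (16),

$$u'-m=e^{-st}(u-m),\qquad m=\frac{X(t)-X(T)}w=\mu a,\qquad\mu=\frac{1/t-1/T}{1/\tau-1/T}\,|\rho_{t,T}(s_0)|. \tag{33}$$

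Define

$$V(u)=\|u\|^2-2\bar u,$$

which is nonnegative when $\bar u\le0$. By (25),

$$V(u')-V(u)=E[h_tz^2]-J,\qquad J=E[h_t(m-c)^2]+2(1-\bar m)(\bar u'-\bar u). \tag{34}$$

By Lemma 6, $E[h_tz^2]\le0$. It is shown next that $J\ge0$ in every cycle.

**Saturated cycles.**
If $t=\tau$, then $m=1$, and

$$J=(2-\bar u-\bar u')^2E[h_\tau]\ge4E[h_\tau]>0.$$

**Unsaturated cycles.**
If $t>\tau$, then $\bar u'=0$. With $\theta=-\bar u\ge0$,

$$J=E\big[h_t(\mu a+\mu\bar a+\theta)^2\big]+2(1-\mu\bar a)\theta.$$

Suppose $t\le T$. Then $\mu\ge0$, so the first term is a nonnegative combination of $H_0,H_1,H_2$. Also

$$1-\mu\bar a=\langle X(\tau)-X(t)\rangle/\langle w\rangle>0,$$

by Lemma 3 with $t$ in place of $T$. Hence $J\ge0$.

Suppose $t>T$. Then $\mu<0$. Write $\theta=|\mu|(\bar a+\eta)$ with $\eta\ge-\bar a$. Then

$$J=2\theta+\mu^2\big[H_2-2\eta H_1+\eta^2H_0+2\bar a(\bar a+\eta)\big].$$

If $\eta\le0$, every term is nonnegative. If $\eta>0$, let $M=\max\{H_1-\bar a,0\}$. By Lemma 7, the bracket satisfies

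$$H_0\eta^2-2(H_1-\bar a)\eta+H_2+2\bar a^2\ge M(\eta-1)^2\ge0.$$

**Convergence.**
The sequence $V(u_n)$, $n\ge n_0$, is nonnegative and nonincreasing. Each saturated cycle lowers it by at least $4E[h_\tau]$, so there are only finitely many such cycles. Eventually $\bar u=\bar u'=0$, and (34) becomes

$$\|u'\|^2-\|u\|^2=E[h_tz^2]-\mu^2(H_2+2\bar aH_1+\bar a^2H_0).$$

The right side is negative definite in $(z,\mu)$, uniformly for $t$ in the compact interval $[\tau,\tau+\pi/\beta]$. Moreover,

$$(1+e^{-st})(u-\mu a)=z-\mu(a+\bar a),$$

so $\|u\|^2$ is bounded by a constant times $\|z\|^2+\mu^2$. Therefore, for some $\delta>0$,

$$\|u'\|^2\le(1-\delta)\|u\|^2-\delta\mu^2. \tag{35}$$

Thus $u_n$ and $\mu$ tend to zero exponentially. By (33), so does $T_n-T$.

**Validity and local stability of the periodic solution.**
Start a cycle at $X(T)$ and leave the switch off after time $d$. For $\tau\le t\le\tau+\pi/\beta$, (33) with $u=0$ gives

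$$y(t)-v_c=2\langle w\rangle\,\mu\,E[F],\qquad F=\frac{(1-e^{-st})a}{2},\qquad\frac1F=\frac1a+\frac1{h_ta}.$$

Since $\bar a>0$ and $H_1>0$, Lemma 5 shows that $E[z^2/a]$ and $E[z^2/(h_ta)]$ are negative definite on $\{\bar z=0\}$. So is their sum, and Lemma 5 then gives $E[F]>0$.

Thus $y(t)-v_c$ equals $T-t$ times a positive continuous function. The first crossing occurs at $T$, with negative slope. The periodic waveform therefore obeys (3), and the cycle map is smooth near $X(T)$.

This map sends a neighborhood of $u=0$ into the hyperplane $\{\bar u=0\}$, on which (35) holds near zero. Hence the fixed point is stable, and the eigenvalues of $\Phi$ are inside the unit circle. □

## 6.2 Proof of Theorem 2

Lemma 4 and Theorem 1 show that (i) implies (iii). By definition, (iii) implies (ii).

Suppose that (ii) holds and $S(\tau)>0$. The slope

$$CAX(T)=-v_s\Big\langle\frac{e^{sd}-1}{e^{sT}-1}\Big\rangle$$

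extends to a meromorphic function of $T$ with a pole at $2\pi j/s_0$. It is not identically zero, so its zeros are isolated. Choose $T>\tau$ close to $\tau$ with $S(T)>0$ and $CAX(T)\ne0$.

By (ii), $y(t)>v_c$ on $[\tau,T)$, so $CAX(T)<0$. Since $\det[I+e^{AT}]>0$, (9) gives $\det[I+\Phi]<0$. Then $\Phi$ has a real eigenvalue below $-1$, and the fixed point is unstable. This contradicts (ii). □

# 7 Examples

**Example 1.** (*Current feedback needed for global stability.*) Take the converter of [1, Example 1], with $\tau=d=1.2$ μs, $R=0.5$ Ω, $R_c=20$ mΩ, $L=2$ μH and $C_o=20$ μF. Its quality factor is 1.47, $\omega_0d=0.186$, and $T_M=3.22$ μs. Assumptions (A1)–(A3) hold for $R_i\le1/3$ Ω. Evaluating (8) and rounding,

$$S(d)=\frac{v_s}{2L}\,(8.434\text{ mΩ}-1.006\,R_i).$$

For $R_i=0$ and $v_s=2$ V this is 4217 V/s, as reported in [1, Example 4].

By Theorem 2, the threshold for global stability throughout the operating range is $R_i\approx8.38$ mΩ. At the single period $T=3$ μs, Theorem 1 shows that $R_i=7.5$ mΩ is sufficient. The local threshold at that period is 1.82 mΩ [1, Example 7]. □

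**Example 2.** (*Local stability at one reference does not exclude a stable burst.*) Let $\tau=d$, $R_i=0$ and $v_c=v_s/4$, with no load resistor. Connect an ideal capacitor $C_o/3$ in parallel with a capacitor $2C_o/3$ whose series resistance is $9d/(2C_o)$. Then

$$Z(s)=\frac1{C_o}\Big(\frac1s+\frac2{s+1/d}\Big).$$

Put $\varepsilon=d^2/(LC_o)$, measure time in units of $d$, and let $Y=(v_o-v_c)/(\varepsilon v_s)$ and $i=Li_L/(v_sd)$. With a suitable third state $\xi$, the exact equations are

$$\frac{di}{dt}=\frac{v_d}{v_s}-\frac14-\varepsilon Y,\qquad\frac{d\xi}{dt}=\frac{v_d}{v_s}-\xi-\varepsilon Y,\qquad\frac{dY}{dt}=i+2\xi-\frac12.$$

At $\varepsilon=0$, the waveform with $k$ consecutive pulses and period $4k$ starts from $i=-3k/8$, $\xi=\xi_k:=(e^k-1)/(e^{4k}-1)$ and $Y=0$. During the pulses,

$$Y(t)=\tfrac38t(t-k)+\tfrac32t-2(1-\xi_k)(1-e^{-t}).$$

During the off stage $Y$ is strictly concave. For $k=1$, $Y(1)\approx0.28>0$. For $k=2$, $Y(1)\approx-0.14<0$ and $Y(2)\approx1.27>0$. Hence both waveforms obey (3) and end with a transversal crossing.

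The eigenvalues $\lambda$ of their return maps on $\{Y=0\}$ solve

$$\frac{3k}8+\frac12-2\xi_k+\frac k{\lambda-1}+\frac{2(e^k-1)e^{-4k}}{\lambda-e^{-4k}}=0.$$

They are approximately $0.18$ and $-0.47$ for $k=1$, and $0.006$ and $-0.61$ for $k=2$. By the implicit function theorem, both orbits persist and remain stable for small $\varepsilon>0$.

The scaled poles solve $s^2(s+1)+\varepsilon(3s+1)=0$, so the complex pair is $-\varepsilon\pm j\sqrt\varepsilon+O(\varepsilon^{3/2})$. Thus (A1)–(A3) and (4) hold for small $\varepsilon$. The one-pulse orbit is stable and has $S(T)<0$ by (9), but it coexists with a stable double-pulse burst. Therefore $\hat S(T)$ cannot be replaced by $S(T)$ in Theorem 1. □

# 8 Conclusion

Under (A1)–(A3), the PDB boundary at the maximum duty cycle is the exact boundary of global stability over the operating range (4). The result holds for the exact switched model with an RC output network of any order, and it covers saturation and initial conditions of any size. A designer can therefore certify recovery from large transients by one evaluation of the S plot. That evaluation must be made at the maximum duty cycle, since the same test at the operating duty cycle can miss a stable burst.

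For a single reference, the large-signal S plot gives a sufficient condition, and its necessity is not claimed. External ramps, capacitor series inductance, inductor resistance, discontinuous conduction and quality factors below one are not covered.

# References

[1] C.-C. Fang, "Bifurcation boundary conditions for switching DC-DC converters under constant on-time control," arXiv:1202.4534, 2012.

[2] R. Redl and J. Sun, "Ripple-based control of switching regulators: an overview," *IEEE Trans. Power Electron.*, vol. 24, 2009.

[3] J. Li and F. C. Lee, "Modeling of V² current-mode control," *IEEE Trans. Circuits Syst. I*, vol. 57, 2010.

[4] J. Wang, J. Xu, and B. Bao, "Analysis of pulse bursting phenomenon in constant-on-time-controlled buck converter," *IEEE Trans. Ind. Electron.*, vol. 58, 2011.

[5] F. Bizzarri, P. Nora, and A. Brambilla, "Closed-form operational boundaries for buck converters with constant on-time control," *IEEE Trans. Circuits Syst. II*, 2021.

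[6] F. Gabriele, A. Carlucci, D. Lena, F. Pareschi, R. Rovatti, S. Grivet-Talocia, and G. Setti, "A unified sampled-data small-signal model for a ripple-based COT buck converter with arbitrary ripple injection network," *IEEE Trans. Circuits Syst. I*, vol. 72, pp. 2942–2955, 2025.

[7] X. Cui and A.-T. Avestruz, "Large-signal stability guarantees for cycle-by-cycle controlled DC-DC converters," arXiv:2205.10155, 2022.

[8] A. Kh. Gelig and A. N. Churilov, *Stability and Oscillations of Nonlinear Pulse-Modulated Systems*, Birkhäuser, 1998.

[9] J. M. Gonçalves, A. Megretski, and M. A. Dahleh, "Global stability of relay feedback systems," *IEEE Trans. Automat. Control*, vol. 46, 2001.

[10] A. Medvedev, A. V. Proskurnikov, and Z. T. Zhusubaliyev, "Design of cycles by impulsive feedback: application to discrete dosing," arXiv:2511.22417, 2025.

[11] R. E. Kalman, "Physical and mathematical mechanisms of instability in nonlinear automatic control systems," *Trans. ASME*, vol. 79, 1957.

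[12] W. P. Heath, J. Carrasco, and M. de la Sen, "Second-order counterexamples to the discrete-time Kalman conjecture," *Automatica*, vol. 60, 2015.

[13] V. M. Popov, *Hyperstability of Control Systems*, Springer, 1973.

[14] J. C. Willems, "Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[15] E. F. Beckenbach and R. Bellman, *Inequalities*, Springer, 1961.
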